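\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Law}{\operatorname{Law}}
\allowdisplaybreaks

\begin{document}

\title{Honest-but-Curious $K$-out-of-$N$ Oblivious Transfer over the Binary Erasure Channel:\\ A Short Proof of the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Shekofteh and Chou: for fixed $1\le K<N$ and honest-but-curious parties with free public discussion, the $K$-out-of-$N$ oblivious transfer capacity of a binary erasure channel with erasure probability $\epsilon$ is $\min\big(\frac{K\epsilon}{N-K},1-\epsilon\big)$. The converse covers all interactive protocols and replaces entropy calculations by counting guesses. If too few bits arrive, the public messages confine the requested files to a short list. If too few bits are erased, the client can confine the other files to a short list. Achievability follows from a scheme of Wang and Ishwar and a symmetry argument. The only results quoted in the proof are Pinsker's inequality and the weak law of large numbers.
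\end{abstract}

\section{Introduction}
In $K$-out-of-$N$ oblivious transfer (OT), a variant of the primitive of~\cite{Rabin,EGL}, a client downloads $K$ of a server's $N$ files. Its choice must stay hidden from the server, and the other files must stay hidden from the client. A noisy channel makes this possible with information-theoretic security~\cite{CK}, and the OT capacity~\cite{NW} is the largest number of file bits delivered per channel use.

For a binary erasure channel (BEC) and honest-but-curious parties, Ahlswede and Csisz\'ar~\cite{AC} found the $1$-out-of-$2$ capacity, and Shekofteh and Chou~\cite[Theorem~1]{SC} recently found it for all $K$ and $N$. The achievability proof in~\cite{SC} analyzes a random labeling and trimming of the channel positions in seven lemmas. The converse takes eight more, and relies on inductions over the rounds of the protocol, Fano's inequality, and a continuity bound for conditional entropy from~\cite{AC}.

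In this paper, we prove the same theorem, in the same model, without these tools. Suppose that each file has $k$ bits. Both halves of the proof concern one condition: $Kk$ bits must arrive, and $(N-K)k$ bits must be erased.
\begin{itemize}
\item Achievability: When the condition holds, the client assigns received bits as one-time pads to the files it wants, and erased bits to the others. By symmetry, the assignment looks uniformly random to the server.
\item Converse, non-erased positions: Fair coins reproduce $m$ received bits with probability $2^{-m}$. This lets an observer of the public messages confine the requested files to about $2^m$ candidates. But the public messages are nearly independent of the files, so $m$ cannot be much less than $Kk$.
\item Converse, erased positions: The channel input and the public messages determine every file with high probability. By trying all values of $m$ erased bits, the client confines the unrequested files to $2^m$ candidates. So $m$ cannot be much less than $(N-K)k$.
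\end{itemize}

We next identify what is taken from earlier work. The scheme is the $1$-out-of-$N$ protocol of Wang and Ishwar~\cite{WI}, which builds on~\cite{IMN,AC}, run with $K$ requested files. We claim no novelty for it. The outline of the converse, in which the requested files act as a secret key and the channel input unlocks the rest, is that of~\cite{AC,WW,SC}. In particular, Winkler and Wullschleger~\cite{WW} prove entropy bounds of both kinds for OT from predistributed randomness. Their secret-key bound reaches $Kk$ only if two demands can be disjoint, that is, if $K\le N/2$. Comparing a protocol with its execution on a useless resource is the method of Tyagi and Watanabe~\cite{TW}, who also apply it to $1$-out-of-$2$ OT from correlated sources. It was extended to channels with public feedback in~\cite{HTW}. Finally, the idea of changing the demand separately for each file is from~\cite[Lemma~11]{SC}, and our Lemma~\ref{lem:indep} recasts it as a hybrid argument in total variation. Our contribution is to combine these ideas into a converse for all $K$ and $N$ that needs no entropy estimates. We do not revisit the results of~\cite{SC} on reductions or on channels other than the BEC.

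Section~\ref{sec:problem} recalls the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the two halves of the proof, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}
We use the model of~\cite[Definitions~1 and~2]{SC}. Write $[n]\triangleq\{1,\dots,n\}$. The integers $N\ge2$ and $K\in[N-1]$ and the parameter $\epsilon\in[0,1]$ are fixed, and all limits are taken as $n\to\infty$. A \emph{demand} is a $K$-element set $\cS\subseteq[N]$, and $\cS^c\triangleq[N]\setminus\cS$.

In $n$ uses of the BEC, each position is erased with probability $\epsilon$, independently of the other positions and of the parties' files, demand and randomness. Let $\cB\subseteq[n]$ be the set of erased positions and $\cG\triangleq[n]\setminus\cB$. On input $X_t\in\{0,1\}$, the output is $Y_t=X_t$ if $t\in\cG$ and $Y_t=e$ if $t\in\cB$.

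\begin{definition}\label{def:protocol}
In an $(n,k,K,N)$ OT protocol, the server holds independent uniform $k$-bit files $F=(F_1,\dots,F_N)$ and local randomness $R_1$. The client holds a uniformly random demand $\cZ$ and local randomness $R_0$. The variables $F,R_1,\cZ,R_0$ are independent. For $t=1,\dots,n$, the server sends $X_t$ over the BEC, the client receives $Y_t$, and the parties then exchange finitely many discrete messages over a noiseless public channel.
\begin{itemize}
\item Each channel input and each server message is a function of $(F,R_1)$ and the earlier public messages.
\item Each client message is a function of $(\cZ,R_0)$, the channel outputs so far, and the earlier public messages.
\end{itemize}
Let $U$ be the sequence of all public messages and $V\triangleq(R_0,Y^n,U)$. From $(\cZ,V)$, the client computes an estimate $\Fh\in\{0,1\}^{Kk}$ of $F_{\cZ}\triangleq(F_i)_{i\in\cZ}$.
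\end{definition}

\begin{definition}\label{def:secure}
A sequence of $(n,k,K,N)$ OT protocols, with $k=k(n)\ge0$, is \emph{secure} if
\begin{align}
\PP[\Fh\ne F_{\cZ}]&\to0,\label{eq:C1}\\
I(\cZ;F,R_1,X^n,U)&\to0,\label{eq:C2}\\
I(F_{\cZ^c};\cZ,V)&\to0.\label{eq:C3}
\end{align}
A rate $R$ is achievable if $Kk/n\to R$ for some secure sequence. The OT capacity $C^{\binom NK}$ is the supremum of the achievable rates.
\end{definition}
Conditions \eqref{eq:C1}, \eqref{eq:C2} and \eqref{eq:C3} are reliability, client privacy and server privacy, respectively.

\section{Main Results}\label{sec:results}
\begin{theorem}[{\cite[Theorem~1]{SC}}]\label{thm:main}
For all $N\ge2$, $K\in[N-1]$ and $\epsilon\in[0,1]$,
\[
C^{\binom NK}=\min\Big(\frac{K\epsilon}{N-K},\,1-\epsilon\Big).
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} proves the lower bound and Section~\ref{sec:conv} the upper bound.
\end{proof}

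We prove the converse in the following form.

\begin{proposition}\label{prop:conv}
For every secure sequence of protocols and every fixed integer $c\ge1$,
\begin{align}
\PP\big[|\cG|\le Kk-2c\big]&\le 2^{1-c}+o(1),\label{eq:G}\\
\PP\big[|\cB|\le (N-K)k-c\big]&\le 2^{-c}+o(1).\label{eq:B}
\end{align}
\end{proposition}
\begin{proof}
See Sections~\ref{sec:prelim}--\ref{sec:erased}.
\end{proof}

These bounds lose only a constant number of bits, so they also determine which file lengths are possible. The next corollary is not needed for Theorem~\ref{thm:main}. Chou~\cite[Theorem~1]{Chou} obtains an analogous condition for $1$-out-of-$2$ transfer of quantum states with exact privacy.

\begin{corollary}\label{cor:exact}
Let $0<\epsilon<1$. A secure sequence with file lengths $k=k(n)$ exists if and only if
\begin{align}
\PP\big[|\cG|\ge Kk\text{ and }|\cB|\ge(N-K)k\big]\to1.\label{eq:enough}
\end{align}
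\end{corollary}
\begin{proof}
Section~\ref{sec:ach} shows that \eqref{eq:enough} is sufficient. For necessity, note that $|\cG|$ is binomial with $0<\epsilon<1$, so $\max_j\PP[|\cG|=j]\to0$. Hence \eqref{eq:G} and \eqref{eq:B} remain true when the shifts $2c$ and $c$ are removed from their left sides. Since $c$ is arbitrary, \eqref{eq:enough} follows.
\end{proof}

\section{Achievability of Theorem~\ref{thm:main}}\label{sec:ach}

\subsection{Coding scheme}
An \emph{array} is an $N\times k$ matrix $L$ whose entries are distinct elements of $[n]$. Let $L_i$ be its $i$-th row, and $X^n[L_i]$ the $k$ bits of $X^n$ at the positions listed in $L_i$. The parties run Algorithm~\ref{alg}.

\begin{algorithm}
\caption{The scheme of~\cite{WI} with $K$ requested files}\label{alg}
\begin{algorithmic}[1]
\State The server sends $n$ independent fair bits $X^n=R_1$ over the BEC.
\State If $|\cG|<Kk$ or $|\cB|<(N-K)k$, the client announces $L=\bot$, outputs zeros, and the protocol aborts. Otherwise, it announces an array $L$ drawn uniformly among those with $L_i\subseteq\cG$ for $i\in\cZ$ and $L_i\subseteq\cB$ for $i\notin\cZ$.
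\State The server announces $F_i\oplus X^n[L_i]$ for every $i\in[N]$.
\State For $i\in\cZ$, the client removes the pad $X^n[L_i]=Y^n[L_i]$ and obtains $F_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Client privacy}
Fix the demand. The law of $\cG$ is invariant under permutations of $[n]$, and Line~2 treats all positions alike, so the law of $L$ is also invariant. Any array is mapped to any other by some permutation of $[n]$, so all arrays are equally likely. The probability of $L=\bot$ does not depend on the demand. Hence $L$ is independent of $\cZ$.

The pair $(\cZ,L)$ is a function of $(\cZ,R_0,\cG)$, so it is independent of $(F,X^n)$. Thus $\cZ$ is independent of $(F,X^n,L)$, which determines the server's view. The quantity in \eqref{eq:C2} is therefore zero.

\subsection{Server privacy}
The triple $(\cZ,R_0,Y^n)$ is independent of $F$, and it determines $L$ and the pads of the requested files. Given this triple and $F$, the erased bits are independent and fair. So the messages in Line~3 for $i\notin\cZ$, if sent, are jointly uniform. Hence the law of $V$ given $(\cZ,F)$ depends only on $(\cZ,F_{\cZ})$. Since $F_{\cZ^c}$ is independent of $(\cZ,F_{\cZ})$, the quantity in \eqref{eq:C3} is zero.

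\subsection{Achievable rate}
The client errs only if the protocol aborts, so the scheme is secure whenever \eqref{eq:enough} holds. Let $0<R<\min\big(\frac{K\epsilon}{N-K},1-\epsilon\big)$ and $k=\lfloor nR/K\rfloor$. Then $Kk/n\to R<1-\epsilon$ and $(N-K)k/n\to(N-K)R/K<\epsilon$, so \eqref{eq:enough} holds by the law of large numbers. The rate $0$ is achieved by $k=0$, which covers $\epsilon\in\{0,1\}$.

\section{Converse of Theorem~\ref{thm:main}}\label{sec:conv}
It suffices to prove Proposition~\ref{prop:conv}. Indeed, let $Kk/n\to R$ and take $c=2$, so that both probabilities in the proposition are at most $\frac12+o(1)$. By the law of large numbers, the first would tend to $1$ if $R>1-\epsilon$, and the second would tend to $1$ if $(N-K)R/K>\epsilon$.

From now on, fix a secure sequence of protocols and an integer $c\ge1$.

\subsection{Preliminaries}\label{sec:prelim}
Let $\PP_{\cS}$ and $\Law_{\cS}$ denote probability and law given $\cZ=\cS$. Let $F'$ be a fresh copy of $F$, independent of everything else. Write $\mu\approx\nu$ if the total variation distance $d(\mu,\nu)$ tends to $0$. Recall that applying the same randomized map to two laws cannot increase $d$. For all demands $\cS$ and $\cT$, Definition~\ref{def:secure} gives
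\begin{align}
\PP_{\cS}[\Fh\ne F_{\cS}]&\to0,\label{eq:rel}\\
\Law_{\cS}(F,X^n,U)&\approx\Law_{\cT}(F,X^n,U),\label{eq:cli}\\
\Law_{\cS}(F_{\cS^c},V)&\approx\Law_{\cS}(F'_{\cS^c},V).\label{eq:ser}
\end{align}
To see this, note that $\cZ$ is uniform on a fixed finite set, so \eqref{eq:C1} gives \eqref{eq:rel}. The quantity in \eqref{eq:C2} is at least $I(\cZ;F,X^n,U)$, the average over $\cS$ of the divergence of $\Law_{\cS}(F,X^n,U)$ from the unconditional law. The quantity in \eqref{eq:C3} is at least $I(F_{\cZ^c};V|\cZ)$, the average over $\cS$ of the divergence between the two sides of \eqref{eq:ser}. Pinsker's inequality $d(\mu,\nu)^2\le\frac{\ln2}{2}D(\mu\|\nu)$, with $D$ in bits~\cite[Lemma~11.6.1]{CT}, now gives \eqref{eq:cli} and \eqref{eq:ser}.

We also consider the same protocol run over a useless channel, which erases as the BEC does but outputs a fresh fair bit at each non-erased position. Let $\QQ_{\cS}$ denote probability in this experiment when the demand is $\cS$. If the protocol's functions are undefined on some arguments, extend them arbitrarily. We assume neither reliability nor privacy under $\QQ_{\cS}$. The next lemma is the usual rectangle property of communication protocols~\cite{KN}.

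\begin{lemma}\label{lem:rect}
For every demand $\cS$:
\begin{enumerate}
\item[(i)] under $\PP_{\cS}$, $F$ and $\Fh$ are independent given $(X^n,U)$;
\item[(ii)] under $\QQ_{\cS}$, $F$ and $\Fh$ are independent given $U$;
\item[(iii)] $\PP_{\cS}[\mathcal E,\ |\cG|\le m]\le2^m\,\QQ_{\cS}[\mathcal E]$ for every integer $m$ and every event $\mathcal E$ determined by $(F,U,\Fh)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The outcome $(F,X^n,U,Y^n,\Fh)=(f,x,u,y,\hat f)$ occurs exactly when three events occur:
\begin{itemize}
\item $F=f$, and the server, fed the client's messages in $u$, produces $x$ and its own messages in $u$;
\item the client, fed $y$ and the server's messages in $u$, produces $\hat f$ and its own messages in $u$;
\item the channel, fed $x$, produces $y$.
\end{itemize}
These events depend on $(F,R_1)$, on $R_0$, and on the channel noise, respectively, so they are independent. The outcome therefore has probability
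\[
\alpha(f,x,u)\,\beta(u,y,\hat f)\,W(y|x)\ \text{ under }\PP_{\cS},\qquad
\alpha(f,x,u)\,\beta(u,y,\hat f)\,q(y)\ \text{ under }\QQ_{\cS},
\]
where $\alpha$ and $\beta$ are the probabilities of the first two events, and $W$ and $q$ describe $n$ uses of the two channels. Summing the first expression over $y$ leaves a function of $(f,x,u)$ times a function of $(\hat f,x,u)$, which proves (i). Summing the second over $x$ and $y$ leaves a function of $(f,u)$ times a function of $(\hat f,u)$, which proves (ii). If $y$ has $j$ non-erased symbols, then $W(y|x)\le(1-\epsilon)^j\epsilon^{n-j}=2^jq(y)$, which proves (iii).
\end{proof}

\subsection{Bound from the non-erased positions}\label{sec:received}
We first show that the public messages are nearly independent of all the files together.

\begin{lemma}\label{lem:indep}
For every demand $\cS$, $\Law_{\cS}(F,U)\approx\Law_{\cS}(F',U)$.
\end{lemma}
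\begin{proof}
Let $\mu\triangleq\Law_{\cS}(F,U)$, and let $\rho_i$ be the randomized map that replaces the $i$-th file by a fresh uniform string. Since $K<N$, some demand $\cT$ omits $i$. Keeping each file in its own position, we have
\[
\mu\stackrel{(a)}{\approx}\Law_{\cT}(F_{\cT},F_{\cT^c},U)
\stackrel{(b)}{\approx}\Law_{\cT}(\Fh,F_{\cT^c},U)
\stackrel{(c)}{\approx}\Law_{\cT}(\Fh,F'_{\cT^c},U),
\]
where $(a)$ uses \eqref{eq:cli}, $(b)$ uses \eqref{eq:rel}, and $(c)$ uses \eqref{eq:ser} and the fact that $(\Fh,U)$ is a function of $V$ once the demand is fixed. The last law is unchanged by $\rho_i$, so $\rho_i\mu\approx\mu$. Replacing the files one at a time gives
\[
d(\rho_1\cdots\rho_N\mu,\mu)\le\sum_{i=1}^N d(\rho_i\mu,\mu)\to0,
\]
and $\rho_1\cdots\rho_N\mu=\Law_{\cS}(F',U)$.
\end{proof}

We now prove \eqref{eq:G}. Fix a demand $\cS$, and list the values of the requested files that are likely over the useless channel:
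\[
\Lambda(u)\triangleq\big\{f\in\{0,1\}^{Kk}:\QQ_{\cS}[F_{\cS}=f\,|\,U=u]\ge2^{c-Kk}\big\},
\]
with $\Lambda(u)\triangleq\emptyset$ if $\QQ_{\cS}[U=u]=0$. Then $|\Lambda(u)|\le2^{Kk-c}$. Let $\mathcal E\triangleq\{\Fh=F_{\cS}\notin\Lambda(U)\}$. By Lemma~\ref{lem:rect}(ii),
\begin{align}
\QQ_{\cS}[\mathcal E]=\sum_u\sum_{f\notin\Lambda(u)}\QQ_{\cS}[\Fh=f,U=u]\,\QQ_{\cS}[F_{\cS}=f\,|\,U=u]\le2^{c-Kk}.\label{eq:QE}
\end{align}
Then, we have
\begin{align*}
\PP\big[|\cG|\le Kk-2c\big]
&\stackrel{(a)}{\le}\PP_{\cS}[\Fh\ne F_{\cS}]+\PP_{\cS}[F_{\cS}\in\Lambda(U)]+\PP_{\cS}\big[\mathcal E,\ |\cG|\le Kk-2c\big]\\
&\stackrel{(b)}{\le}o(1)+\PP_{\cS}[F'_{\cS}\in\Lambda(U)]+2^{Kk-2c}\,\QQ_{\cS}[\mathcal E]\\
&\stackrel{(c)}{\le}o(1)+2^{-c}+2^{-c},
\end{align*}
where $(a)$ uses the independence of $\cG$ and $\cZ$ and a union bound, $(b)$ applies \eqref{eq:rel}, Lemma~\ref{lem:indep} and Lemma~\ref{lem:rect}(iii) to the three terms in order, and $(c)$ uses the size of the list and \eqref{eq:QE}.

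\subsection{Bound from the erased positions}\label{sec:erased}
Let $i\in[N]$. Since $K\ge1$, some demand $\cT$ contains $i$. Let $g_i(x,u)$ be a most likely value of $F_i$ under $\PP_{\cT}$ given $(X^n,U)=(x,u)$, chosen arbitrarily if $(x,u)$ has probability zero. By Lemma~\ref{lem:rect}(i), the client's estimate of $F_i$ is independent of $F_i$ given $(X^n,U)$, so it is correct no more often than this best guess. Hence $\PP_{\cT}[g_i(X^n,U)\ne F_i]\to0$ by \eqref{eq:rel}. This event is determined by $(F,X^n,U)$, so \eqref{eq:cli} gives
\begin{align}
\PP_{\cS}[g_i(X^n,U)\ne F_i]\to0\quad\text{for every demand $\cS$ and every $i\in[N]$.}\label{eq:all}
\end{align}

We now prove \eqref{eq:B}. Fix a demand $\cS$. If $|\cB|\le(N-K)k-c$, let the client try every value of the erased bits and form the list
\[
\Gamma(V)\triangleq\big\{(g_i(x,U))_{i\in\cS^c}:x\in\{0,1\}^n,\ x_t=Y_t\text{ for all }t\in\cG\big\}.
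\]
Otherwise, let $\Gamma(V)\triangleq\emptyset$. In both cases $|\Gamma(V)|\le2^{(N-K)k-c}$. Then, we have
\begin{align*}
\PP\big[|\cB|\le(N-K)k-c\big]
&\stackrel{(a)}{\le}\PP_{\cS}[F_{\cS^c}\in\Gamma(V)]+o(1)\\
&\stackrel{(b)}{=}\PP_{\cS}[F'_{\cS^c}\in\Gamma(V)]+o(1)\\
&\stackrel{(c)}{\le}2^{-c}+o(1),
\end{align*}
where $(a)$ uses the independence of $\cB$ and $\cZ$, \eqref{eq:all}, and the fact that $x=X^n$ is among the values tried, $(b)$ uses \eqref{eq:ser}, and $(c)$ uses the size of the list. This completes the proofs of Proposition~\ref{prop:conv} and Theorem~\ref{thm:main}.

\section{Concluding Remarks}\label{sec:concl}
We derived the honest-but-curious $K$-out-of-$N$ OT capacity of the BEC from one symmetry argument and two lists of guesses. Interaction enters the converse only through the product formula in Lemma~\ref{lem:rect}. The case $K>N/2$ needs no separate treatment, because the demands are compared using only two facts: each file is omitted by some demand, and each file is contained in some demand. As in~\cite{SC}, the parameters $K$ and $N$ are fixed and the error and leakage vanish. We make no claim outside this regime or for malicious parties.

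\end{document}
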